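\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\def\C{{\mathbb C}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbb E}}
\def\cP{{\mathcal P}}
\def\cH{{\mathcal H}}
\def\cF{{\mathcal F}}

\DeclareMathOperator{\Irr}{Irr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{Decompounding on compact Lie groups without symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The jump density of a compound Poisson process of intensity $\lambda$ on a compact connected Lie group is estimated from noisy observations at a fixed time $T$. Said, Lageman, Le Bihan and Manton proved consistency for inverse invariant jumps. We show that an estimator consistent for \textit{every} square integrable jump density exists if and only if $\lambda T\leq\pi$ on a nonabelian group, and if and only if $\lambda T<4$ on a torus. One estimator, using neither $\lambda$ nor the noise level, covers both ranges. At any intensity, it is also consistent if the jumps are close enough to inverse invariant, or if their size avoids an interval. We then find the exact asymptotic minimax risk over Sobolev balls, with and without noise, and attain it adaptively.
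\end{abstract}

\section{Introduction}
We consider the following estimation problem. Let $G$ be a compact connected Lie group of dimension $d\geq1$ with identity $e$. Let $(X_k)_{k\geq1}$ be \textit{i.i.d.} random elements of $G$ with a square integrable density $p$, and let $N$ be an independent Poisson process of intensity $\lambda>0$. Put
$$
Y(t)=X_1X_2\cdots X_{N(t)},\qquad Z=MY(T),
$$
where the empty product is $e$, the time $T>0$ is fixed, and $M$ is an independent Brownian noise with variance parameter $\sigma^2\geq0$. \textit{Decompounding} is the estimation of $p$ from independent copies $Z_1,\ldots,Z_n$ of $Z$. We write $\Lambda=\lambda T$ for the mean number of jumps in one observation.

On the real line the problem goes back to~\cite{bg,egs}, and adaptive rates of convergence are known~\cite{coca,duval}. There the law of the observations determines $p$, because a characteristic function without zeros has a distinguished continuous logarithm. On a compact group the characteristic function is a sequence of matrices, and continuity gives no way of choosing their logarithms.

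Said, Lageman, Le Bihan and Manton~\cite{said} introduced the problem on compact Lie groups, with an application to multiple scattering. They assume that $X_1$ and $X_1^{-1}$ have the same law, so that the Hermitian logarithm is the right one. For known $\lambda$ and $\sigma$, they prove that their estimates converge in probability when first $n$ and then a cutoff tend to infinity~\cite[Propositions 6 and 7]{said}. Kennerland~\cite{ken} obtains the mean square rate $n^{-2s/(2s+d)}$ for Sobolev smoothness $s$ on compact symmetric spaces, and discusses the principal logarithm as a substitute for inverse invariance. His Fourier coefficients are scalars; on a group, this is the case of conjugate invariant jumps. On the circle, Nickl and S\"ohl~\cite{ns} use the principal logarithm under the assumption $\Lambda<\pi$. That bound is sharp if atoms are allowed, since jumps equal to $i$ and jumps equal to $-i$ give the same law when $\Lambda=\pi$. Nonuniqueness on the circle is also studied by Hasebe and Huang~\cite{hh}, and the analogous question for Markov chains by Cuthbert~\cite{cuth}.

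Our first result, Theorem~\ref{th:cons}, says exactly when the symmetry hypothesis can be dropped. Consistent estimation of all densities is possible for $\Lambda\leq\pi$ on a nonabelian group, for $\Lambda<4$ on a torus, and in no other case. On every group, the only obstruction below $4$ is an exceptional coincidence of eigenvalues. At any value of $\Lambda$ we recover $p$ if its asymmetry is below an explicit bound, or if the distance from $e$ to $X_1$ avoids an interval of its possible values. The same estimator converges almost surely in all these cases, which include that of~\cite{said}, and it needs neither $\lambda$ nor $\sigma$. The constant $4$ comes from an inequality for the leading Fourier coefficient of a real trigonometric polynomial on $G$.

Our second result, Theorem~\ref{th:risk}, gives the minimax risk over Sobolev balls with its exact constant. It applies in the above ranges without symmetry, and at every intensity in the model of~\cite{said}. Its statistical tools come from linear problems: Pinsker's filter~\cite{pinsker}, blockwise shrinkage~\cite{efro85,ct}, the van Trees inequality~\cite{gl}, and spectral cutoff for supersmooth noise~\cite{efro97}. For linear deconvolution on groups, see Koo and Kim~\cite{kk}.

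Section~\ref{sec:ha} contains the harmonic analysis. Section~\ref{sec:cpp} studies when two jump densities give the same observations. Section~\ref{sec:dec} constructs the estimators and proves the two theorems. Section~\ref{sec:so3} applies them to the rotation group.

\section{Harmonic analysis on compact Lie groups}\label{sec:ha}
We follow the notation of~\cite{said} and refer to~\cite{bd} for representation theory. Fix a biinvariant metric on $G$, with Laplace--Beltrami operator $\Delta$, and let $\mu$ be the normalized Haar measure. Each class $\delta\in\Irr(G)$ has a unitary representative $U^\delta$ of dimension $d_\delta$, and $-\Delta U^\delta=\lambda_\delta U^\delta$. The trivial class is $\delta_0$. The Euclidean and operator norms of a matrix are $|\cdot|$ and $|\cdot|_{op}$. The norm of $L^r(\mu)$ is $\|\cdot\|_r$, with the index omitted when $r=2$. We put $\check f(g)=f(g^{-1})$. The letter $C$ denotes constants whose value may change.

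The characteristic function of a measure $P$ is $\phi_P(\delta)=\int U^\delta dP$, and we write $\phi_f$ when $P=f\mu$. By the Peter--Weyl theorem, for $f\in L^2$,
$$
f=\sum_\delta d_\delta\tr\big(\phi_f(\delta)\,U^{\delta\dagger}\big),\qquad \|f\|^2=\sum_\delta d_\delta|\phi_f(\delta)|^2 .
$$
A \textit{trigonometric polynomial} is a function for which these sums are finite. It is real analytic, so it is zero if it vanishes on a set of positive measure.

We call a Borel set or a function \textit{invariant} if it is preserved by inversion and by all conjugations. A real invariant $\chi\in L^2$ has $\phi_\chi(\delta)=c_\delta I$ with $c_\delta\in\R$, by Schur's lemma. Hence, for real $f\in L^2$,
\begin{equation}\label{eq:central}
\int f\chi\,d\mu=\sum_\delta d_\delta c_\delta\re\tr\phi_f(\delta).
\end{equation}

For an interval $J$, let $\Pi_J$ be the projection that keeps the coefficients with $\lambda_\delta\in J$. Its rank is $m_J=\sum_{\lambda_\delta\in J}d_\delta^2$. Weyl's law states that, as $K\to\infty$,
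\begin{equation}\label{eq:weyl}
m_{[0,K]}\sim\omega K^{d/2},\qquad \omega=\frac{\operatorname{vol}(G)}{(4\pi)^{d/2}\,\Gamma(1+d/2)} .
\end{equation}
To treat general and inverse invariant densities together, let $\cH$ be either $L^2(G,\R)$, in which case we put $\kappa=1$, or its subspace $\{f=\check f\}$, in which case $\kappa=1/2$. Choose an orthonormal basis $(\psi_i)$ of $\cH$ with $-\Delta\psi_i=\nu_i\psi_i$. For bounded $J$, put $k_J(x,y)=\sum_{\nu_i\in J}\psi_i(x)\psi_i(y)$.

\begin{proposition}\label{prop:kernel}
We have $0\leq k_J(x,x)\leq m_J$, and $k_J(x,x)/m_J\to\kappa$ in $L^2(\mu)$ as $m_J\to\infty$. In particular $\#\{i:\nu_i\leq K\}\sim\kappa\omega K^{d/2}$.
\end{proposition}
\begin{proof}
The kernel of $\Pi_J$ is $F(xy^{-1})$, where $F=\sum_{\lambda_\delta\in J}d_\delta\tr U^\delta$. Thus $k_J(x,x)$ equals $m_J$ if $\kappa=1$, and $(m_J+F(x^2))/2$ if $\kappa=1/2$. Since $|F|\leq m_J$ and $\|F\|^2=m_J$, the function $F/m_J$ tends boundedly to $0$ in measure. The map $x\mapsto x^2$ is analytic and has invertible differential at $e$, so its Jacobian is nonzero almost everywhere. The image of $\mu$ under this map is therefore absolutely continuous, and $F(x^2)/m_J\to0$ in $L^2$. The last claim follows by integration.
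\end{proof}

The eigenvalues of any Fourier coefficient of $f$ are bounded by $\|f\|_1$. The next proposition gains a factor $\pi/4$ for a leading coefficient. On the circle this is a classical inequality of Korkin--Zolotarev type. We apply the classical argument along the cosets of a maximal torus, and then use Schur's test for integral operators.

\begin{proposition}\label{prop:lead}
Let $f$ be a nonconstant real trigonometric polynomial. There is a class $\delta$ such that $\phi_f(\delta)\neq0$ and every eigenvalue of $\phi_f(\delta)$ has modulus at most $\frac{\pi}{4}\|f\|_1$.
\end{proposition}
\begin{proof}
Fix a maximal torus $H$, with normalized Haar measure $dt$, and a Weyl chamber. Recall that an irreducible representation is determined by its highest weight, that this weight has multiplicity one, and that all the weights lie in the convex hull of its Weyl orbit~\cite[Chapter VI]{bd}.

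Among the classes with $\phi_f(\delta)\neq0$, choose one whose highest weight $\varpi$ has the greatest length. Then $\varpi\neq0$, so the corresponding character $\chi:H\to S^1$ is onto. Let $\gamma$ be any class with $\phi_f(\gamma)\neq0$. No $j\varpi$ with $|j|\geq2$ is a weight of $\gamma$. If $\varpi$ is a weight of $\gamma$, strict convexity of the norm puts it in the Weyl orbit of the highest weight of $\gamma$, and so $\gamma=\delta$.

Let $A=\phi_f(\delta)$, let $w$ be a unit highest weight vector, and put $w_g=U^\delta(g)w$. The Fourier series of $f$ gives, for every $g\in G$,
$$
\int_Hf(gt)\chi(t)\,dt=d_\delta\,w_g^\dagger Aw,\qquad \int_Hf(gt)\chi(t)^j\,dt=0\quad(|j|\geq2).
$$
The image of the real measure $f(gt)\,dt$ under $\chi$ thus has a density of the form $a+2d_\delta|w_g^\dagger Aw|\cos(\theta-\theta_0)$ with respect to $d\theta/2\pi$. Integrating it against the sign of $\cos(\theta-\theta_0)$, we get
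$$
\frac4\pi\,d_\delta|w_g^\dagger Aw|\leq\int_H|f(gt)|\,dt .
$$
Now integrate over $g$. The same argument applies to the translate $f(\cdot\,h^{-1})$, whose coefficients are $\phi_f(\gamma)U^\gamma(h)$. Therefore
\begin{equation}\label{eq:schurtest}
d_\delta\int|w_g^\dagger Aw_h|\,d\mu(g)\leq\frac\pi4\|f\|_1\qquad(h\in G).
\end{equation}
By Schur orthogonality, $d_\delta\int w_gw_g^\dagger\,d\mu(g)=I$. Suppose $v^\dagger A=\alpha v^\dagger$ with $v\neq0$, and choose $h$ to maximize $|v^\dagger w_h|$. This maximum is positive, and
$$
\alpha\,v^\dagger w_h=v^\dagger Aw_h=d_\delta\int(v^\dagger w_g)(w_g^\dagger Aw_h)\,d\mu(g).
$$
Now (\ref{eq:schurtest}) gives $|\alpha|\leq\frac\pi4\|f\|_1$.
\end{proof}

\section{Compound Poisson processes with the same law}\label{sec:cpp}
Let $\cP$ be the set of probability densities in $L^2(G,\R)$. It is closed and convex, hence weakly closed. For $\vartheta=(p,\Lambda,\sigma)\in\cP\times[0,\infty)^2$, let $P_\vartheta$ be the law of $Z$. The noise has characteristic function $e^{-\sigma^2\lambda_\delta/2}I$, and conditioning on $N(T)$ gives~\cite{app,said}
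\begin{equation}\label{eq:char}
\phi_{P_\vartheta}(\delta)=e^{-\Lambda-\sigma^2\lambda_\delta/2}\exp\big(\Lambda\phi_p(\delta)\big).
\end{equation}

We need some facts on the inversion of the matrix exponential. If $|A|_{op},|B|_{op}\leq r<1$, then $|A^k-B^k|\leq kr^{k-1}|A-B|$. Summing power series, with $\Log$ the principal logarithm, we obtain
\begin{gather}
(2-e^r)|A-B|\leq|e^A-e^B|\leq e^r|A-B|,\label{eq:exp}\\
|\Log(I+A)-\Log(I+B)|\leq(1-r)^{-1}|A-B|.\label{eq:log}
\end{gather}
The upper bound in (\ref{eq:exp}) holds for every $r$.

Call a matrix \textit{nonresonant} if no two of its eigenvalues differ by a nonzero element of $2\pi i\Z$. The first part of the next proposition is classical, see Hille~\cite{hille}.

\begin{proposition}\label{prop:matrix}
Let $A$ be a square complex matrix.
\begin{enumerate}
\item If $A$ is nonresonant, then $|A'-A''|\leq C|e^{A'}-e^{A''}|$ for $A',A''$ near $A$. If moreover $e^B=e^A$, then $B-A$ commutes with $A$ and is diagonalizable with eigenvalues in $2\pi i\Z$.
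\item If $|A-A^\dagger|<2\pi$, then $A$ is nonresonant, and $|B|>|A|$ for every $B\neq A$ with $e^B=e^A$.
\end{enumerate}
\end{proposition}
\begin{proof}
1. Near the spectrum of $e^A$ there is a holomorphic branch $\ell$ of the logarithm with $\ell(e^\alpha)=\alpha$ for each eigenvalue $\alpha$ of $A$. The associated matrix function is analytic, and $\ell(e^{A'})=A'$ for $A'$ near $A$. This gives the inequality. Also $A=\ell(e^B)$ commutes with $B$, so $e^{B-A}=I$, which gives the rest.

2. Put $S_A=(A-A^\dagger)/2$ and let $\alpha_j$ be the eigenvalues of $A$. Direct expansion and unitary triangularization give, respectively,
$$
|A|^2=\re\tr A^2+2|S_A|^2,\qquad |S_A|^2\geq\sum_j(\im\alpha_j)^2 .
$$
If two real numbers differ by at least $2\pi$, the sum of their squares is at least $2\pi^2$. As $|S_A|<\pi$, the matrix $A$ is nonresonant. By part 1, $A$ and $B$ can be triangularized together, and $B$ has eigenvalues $\beta_j\in\alpha_j+2\pi i\Z$ with $\beta_j\neq\alpha_j$ for some $j$. The displayed relations also hold for $B$, so
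$$
|B|^2-|A|^2\geq\sum_j\big[(\im\alpha_j)^2+(\im\beta_j)^2\big]-2|S_A|^2\geq2\pi^2-2|S_A|^2>0 .
$$
\end{proof}

Proposition~\ref{prop:always} lists what the law of $Z$ determines without any hypothesis on $p\in\cP$.

\begin{proposition}\label{prop:always}
Suppose $P_{(p,\Lambda,\sigma)}=P_{(q,\Lambda',\sigma')}$ with $\Lambda>0$. Then $\Lambda'=\Lambda$, $\sigma'=\sigma$, the difference $q-p$ is a trigonometric polynomial, and $\int_Oq\,d\mu=\int_Op\,d\mu$ for every invariant set $O$.
\end{proposition}
\begin{proof}
Let $P$ be the common law. By (\ref{eq:char}),
$$
-d_\delta^{-1}\log|\det\phi_P(\delta)|=\Lambda+\sigma^2\lambda_\delta/2-\Lambda d_\delta^{-1}\re\tr\phi_p(\delta).
$$
The last term tends to $0$ as $\lambda_\delta\to\infty$. So $P$ determines $\sigma$, then $\Lambda$, and then every $\re\tr\phi_p(\delta)$. The claim on $O$ follows from (\ref{eq:central}). For all but finitely many $\delta$, both $\Lambda|\phi_p(\delta)|$ and $\Lambda|\phi_q(\delta)|$ are at most $1/2$, and then $\phi_p(\delta)=\phi_q(\delta)$ by (\ref{eq:exp}).
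\end{proof}

\begin{definition}
Fix $\Lambda>0$ and $p\in\cP$. An \emph{alias} of $p$ is a density $q\in\cP$, $q\neq p$, which gives the same law of $Z$. We call $p$ \emph{principal} if $\|q\|>\|p\|$ for every alias $q$, and \emph{nonresonant} if every matrix $\Lambda\phi_p(\delta)$ is nonresonant.
\end{definition}

These notions do not depend on $\sigma$. A density without aliases is principal. We will replace inverse invariance by any one of the following conditions.
\begin{itemize}
\item[(A)] $\Lambda\|p-\check p\|<2\sqrt2\,\pi$.
\item[(B)] $p$ vanishes almost everywhere on an invariant set of positive measure.
\item[(C)] $\Lambda<4$ and $p$ is nonresonant.
\end{itemize}
The hypothesis of~\cite{said} is $p=\check p$, which implies (A) for all $\Lambda$. Condition (B) holds if the distance from $e$ to $X_1$ almost surely avoids a nonempty open subinterval of $(0,\operatorname{diam}G)$. For a given $p$, condition (C) holds for all but finitely many $\Lambda\in(0,4)$, since only finitely many $\delta$ have $4|\phi_p(\delta)|\geq\pi$.

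\begin{proposition}\label{prop:unique}
Under (A), $p$ is principal and nonresonant. Under (B) or (C), $p$ has no alias. Every $p\in\cP$ satisfies (C) if $\Lambda\leq\pi$, or if $G$ is a torus and $\Lambda<4$.
\end{proposition}
\begin{proof}
For real $f$ and $\delta\neq\delta_0$ we have $2|\phi_f(\delta)|^2\leq\|f\|^2$. This is clear if $d_\delta\geq2$. If $d_\delta=1$, the conjugate character is a different class because $G$ is connected, and its coefficient has the same modulus. Taking $f=p-\check p$, condition (A) gives $\Lambda|\phi_p(\delta)-\phi_p(\delta)^\dagger|<2\pi$ for all $\delta$. The first claim follows from part 2 of Proposition~\ref{prop:matrix} and Plancherel's formula.

Suppose next that $q$ is an alias of $p$. By Proposition~\ref{prop:always}, $f=q-p$ is a nonzero real trigonometric polynomial whose integral over every invariant set is zero. If $p$ vanishes on an invariant set $O$, then $f\geq0$ on $O$, so $f=0$ almost everywhere on $O$. This forces $\mu(O)=0$, and (B) fails.

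If $p$ is nonresonant, let $\delta$ be the class given for $f$ by Proposition~\ref{prop:lead}. By part 1 of Proposition~\ref{prop:matrix}, the nonzero matrix $\Lambda\phi_f(\delta)$ has an eigenvalue of modulus at least $2\pi$. Hence
$$
2\pi\leq\frac{\pi}{4}\Lambda\|q-p\|_1\leq\frac{\pi}{2}\Lambda .
$$
Thus $\Lambda\geq4$, and (C) fails.

On a torus all $d_\delta$ equal $1$, so every density is nonresonant. On any $G$, suppose $\phi_p(\delta)v=\alpha v$ with $|v|=|\alpha|=1$. By strict convexity, $U^\delta(g)v=\alpha v$ for almost every $g$ with $p(g)>0$, and by analyticity for every $g$. Then $\alpha=1$ and $\delta=\delta_0$. So if $\Lambda\leq\pi$ and $\delta\neq\delta_0$, the eigenvalues of $\Lambda\phi_p(\delta)$ lie in the open disc of radius $\pi$. It follows that $p$ is nonresonant.
\end{proof}

We close the section by showing that the constants $\pi$, $4$ and $2\sqrt2\,\pi$ cannot be raised in general. Part 2 below transfers to $G$ the kind of example known on the circle~\cite{ns,hh}. It applies to all groups that are not semisimple, such as tori and unitary groups.

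\begin{proposition}\label{prop:sharp}
The following hold.
\begin{enumerate}
\item If $G$ is nonabelian and $\Lambda>\pi$, there is a continuum of smooth positive densities which give the same law of $Z$.
\item Suppose $G$ has a nontrivial character $g\mapsto e^{i\theta(g)}$. If $\Lambda\geq4$, two distinct nonresonant densities give the same law. If $\Lambda\geq2\pi$, two distinct densities with $\Lambda\|p-\check p\|=2\sqrt2\,\pi$ give the same law.
\end{enumerate}
\end{proposition}
\begin{proof}
1. The Lie algebra of $G$ has a simple ideal. The adjoint representation on its complexification is irreducible; call it $U^\delta$. In an orthonormal basis of the ideal, its matrices are real and orthogonal. Let the first two basis vectors span a real root plane, and let $t$ be an element of the maximal torus which turns this plane through $\pi/2$. Then $\pi U^\delta(t)=A_1$, where for some real matrix $A'$
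$$
A_a=\pi\begin{pmatrix}0&-a\\1/a&0\end{pmatrix}\oplus A'\qquad(a>0).
$$
The exponential $e^{A_a}=(-I_2)\oplus e^{A'}$ does not depend on $a$.

Choose $r>0$ with $\Lambda e^{-r\lambda_\delta}=\pi$. The heat kernel $h_r$, whose coefficients are $e^{-r\lambda_\gamma}I$, is smooth and positive. Put
$$
p_a(g)=h_r(gt^{-1})+\Lambda^{-1}d_\delta\tr\big((A_a-A_1)U^\delta(g)^\dagger\big).
$$
For $a$ near $1$ this is a smooth positive density. It has $\Lambda\phi_{p_a}(\delta)=A_a$, and its other coefficients do not depend on $a$. We conclude by (\ref{eq:char}).

2. The angle $\theta$ is uniform under $\mu$. The two pairs are
$$
p_\pm=1+\frac{2\pi|\sin\theta|-4\pm2\pi\sin\theta}{\Lambda}\qquad\text{and}\qquad p_\pm=1\pm\frac{2\pi\sin\theta}{\Lambda}.
$$
They are densities in the stated ranges. They are conjugate invariant, so their coefficients are scalar matrices and are nonresonant. In both cases $\Lambda(p_+-p_-)=4\pi\sin\theta$. Its only nonzero coefficients are $\pm2\pi i$, at the characters $e^{\pm i\theta}$, so the laws agree. Finally $\check p_\pm=p_\mp$ and $\|4\pi\sin\theta\|=2\sqrt2\,\pi$.
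\end{proof}

\section{Decompounding}\label{sec:dec}
We first construct an estimator that converges to every principal density. We then modify its high frequencies to reach the minimax risk. The true parameter is $\vartheta=(p,\Lambda,\sigma)$, with $\Lambda>0$.

\subsection{A minimum norm method}\label{subsec:min}
The estimator is a parameter of nearly least size among those whose characteristic function fits the data. This is the method of the residual from the theory of ill-posed problems~\cite{morozov}. Here it also chooses the branches of the logarithms.

For probability measures $P,Q$ on $G$, put
$$
D(P,Q)^2=\sum_\delta d_\delta(1+\lambda_\delta)^{-d}\,|\phi_P(\delta)-\phi_Q(\delta)|^2 .
$$
By (\ref{eq:weyl}), $\sum d_\delta^2(1+\lambda_\delta)^{-d}<\infty$. So convergence in $D$ is the same as convergence of each coefficient. Let $\hat P_n$ be the empirical law of $Z_1,\ldots,Z_n$, and put
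$$
\epsilon_n=n^{-1/2}\log n,\qquad\Omega_n=\{D(\hat P_n,P_\vartheta)<\epsilon_n\}.
$$
We have $\E D(\hat P_n,P_\vartheta)^2\leq C/n$, and changing one observation changes this distance by at most $C/n$. By the bounded differences inequality~\cite{mcd}, it exceeds its mean by $x$ with probability at most $e^{-nx^2/C}$. Thus, uniformly in $\vartheta$,
\begin{equation}\label{eq:good}
1-\mathbb P(\Omega_n)\leq Ce^{-(\log n)^2/C}.
\end{equation}

Let $\Theta=\cP\times[0,\infty)^2$. If $\Lambda$ and $\sigma$ are known, take $\Theta=\cP\times\{(\Lambda,\sigma)\}$ instead. Fix a dense sequence in $\Theta$ and put $\size(q,\Lambda',\sigma')=\|q\|+\Lambda'+\sigma'$. Consider the terms $\vartheta'$ of the sequence for which
$$
D(\hat P_n,P_{\vartheta'})<\epsilon_n,\qquad\size(\vartheta')\leq n .
$$
Let $\hat\vartheta_n=(\hat p_n,\hat\Lambda_n,\hat\sigma_n)$ be the first of them whose size is within $1/n$ of the infimum of their sizes. If no term qualifies, take the first term of the sequence. This defines a measurable estimator. Both $\size(\vartheta')$ and $P_{\vartheta'}$ are continuous in $\vartheta'$, so on $\Omega_n$, for $n>\size(\vartheta)$,
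\begin{equation}\label{eq:fit}
D(P_{\hat\vartheta_n},P_\vartheta)\leq2\epsilon_n,\qquad\size(\hat\vartheta_n)\leq\size(\vartheta)+1/n .
\end{equation}

\subsection{Convergence of the minimum norm estimates}\label{subsec:conv}
The bound on the size in (\ref{eq:fit}) turns weak convergence into convergence in $L^2$.

\begin{proposition}\label{prop:compact}
Suppose $p$ has no alias of smaller norm. Let $\vartheta_n=(q_n,\Lambda_n,\sigma_n)$ satisfy $D(P_{\vartheta_n},P_\vartheta)\to0$ and $\limsup\size(\vartheta_n)\leq\size(\vartheta)$. Then $\Lambda_n\to\Lambda$ and $\sigma_n\to\sigma$. Every subsequence of $(q_n)$ has a further subsequence converging in $L^2$, either to $p$ or to an alias of the same norm.
\end{proposition}
\begin{proof}
From any subsequence extract one along which $q_n\to q\in\cP$ weakly and $(\Lambda_n,\sigma_n)\to(\Lambda',\sigma')$. By (\ref{eq:char}), $P_{(q,\Lambda',\sigma')}=P_\vartheta$. Proposition~\ref{prop:always} gives $(\Lambda',\sigma')=(\Lambda,\sigma)$. Hence $\limsup\|q_n\|\leq\|p\|\leq\|q\|$ along this subsequence. With weak convergence, this gives $\|q_n-q\|\to0$ and $\|q\|=\|p\|$.
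\end{proof}

\begin{theorem}\label{th:cons}
Let $\Lambda>0$ and $\sigma\geq0$.
\begin{enumerate}
\item For every $p\in\cP$, almost surely $\hat\Lambda_n\to\Lambda$, $\hat\sigma_n\to\sigma$, and $\int_O(\hat p_n-p)\,d\mu\to0$ uniformly over invariant sets $O$.
\item If $p$ is principal, in particular under any of (A), (B), (C), then $\|\hat p_n-p\|\to0$ almost surely.
\item Whether or not $\Lambda$ and $\sigma$ are known, estimators converging to $p$ in probability in $L^2$ for every $p\in\cP$ exist if and only if
$$
\Lambda\leq\pi\quad\text{when $G$ is nonabelian},\qquad\Lambda<4\quad\text{when $G$ is a torus}.
$$
\end{enumerate}
\end{theorem}
\begin{proof}
The set formed by $p$ and its aliases is weakly closed by (\ref{eq:char}), so it has an element $p^*$ of least norm. If $p$ is principal, then $p^*=p$. By (\ref{eq:good}) and the Borel--Cantelli lemma, almost surely (\ref{eq:fit}) holds for all large $n$, with $(p^*,\Lambda,\sigma)$ in place of $\vartheta$. Proposition~\ref{prop:compact} then applies to $\hat\vartheta_n$. By Proposition~\ref{prop:always}, each limit point of $(\hat p_n)$ gives the same mass as $p$ to all invariant sets. This proves part 1. If $p$ is principal, it is the only limit point, which proves part 2.

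In part 3, sufficiency follows from part 2 and Proposition~\ref{prop:unique}. Outside the stated ranges, Proposition~\ref{prop:sharp} gives two densities with the same law of the observations, and no estimator converges to both.
\end{proof}

\subsection{An adaptive refinement and its risk}\label{subsec:risk}
From now on $\Lambda$ and $\sigma$ are fixed and known, as in~\cite{said}. For $s,R>0$, consider the Sobolev ball
$$
\Sigma=\{p\in\cP\cap\cH:\|p\|_{(s)}\leq R\},\qquad\|f\|_{(s)}^2=\sum_\delta d_\delta\lambda_\delta^s|\phi_f(\delta)|^2 .
$$
It is compact in $L^2$. Its elements need not be bounded functions. Put
$$
c=\frac{e^\Lambda}{\Lambda},\qquad V=\frac{e^\Lambda(e^\Lambda-1)}{\Lambda^2},\qquad u=\sum_{k\geq1}\frac{\Lambda^{k-1}}{k!}\,p^{*k},
$$
where $p^{*k}$ is a convolution power. The law of $Y(T)$ consists of an atom of mass $e^{-\Lambda}$ at the identity and of the density $u/c$. For $p\in\Sigma$ we have $u\in\cH$, $\|u\|\leq C$, $c\int u\,d\mu=V$ and
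\begin{equation}\label{eq:u}
I+\Lambda\phi_u(\delta)=\exp\big(\Lambda\phi_p(\delta)\big).
\end{equation}

For large $n$, let $L=\sqrt{\log n}$ and $\tau=1/\log\log n$. We first define an estimate $\hat u$ of $\Pi_{(L,\infty)}u$.

If $\sigma>0$, let $L'=\sigma^{-2}(\log n-\sqrt{\log n})$. The coefficients of $\hat u$ are
$$
\Lambda^{-1}\big(e^{\Lambda+\sigma^2\lambda_\delta/2}\phi_{\hat P_n}(\delta)-I\big)\qquad(L<\lambda_\delta\leq L'),
$$
and are zero for the other classes.

If $\sigma=0$, use the blocks $J=(L(1+\tau)^{j-1},L(1+\tau)^j]$ for $j=1,2,\ldots$, stopping at the first block that reaches $n^{2/d}$. For each block, put $W_k=c\,1_{\{Z_k\neq e\}}k_J(Z_k,\cdot)$ and
\begin{equation}\label{eq:stein}
y=\frac1n\sum_{k=1}^nW_k,\qquad\hat v=\frac1{n^2}\sum_{k=1}^n\|W_k\|^2,\qquad\hat t=\Big(1-\frac{(1+\tau)\hat v}{\|y\|^2}\Big)_+,
\end{equation}
with $\hat t=0$ if $y=0$. Let $\hat u$ be the sum of $\hat ty$ over the blocks.

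Write $[A]_\tau$ for the matrix nearest to $A$, in Euclidean norm, in the convex set $\{|\cdot|_{op}\leq\tau\}$. The final estimate $\tilde p_n$ is the trigonometric polynomial with
$$
\phi_{\tilde p_n}(\delta)=\begin{cases}\phi_{\hat p_n}(\delta),&\lambda_\delta\leq L,\\[2pt]\Lambda^{-1}\Log\big(I+[\Lambda\phi_{\hat u}(\delta)]_\tau\big),&\lambda_\delta>L.\end{cases}
$$
It does not depend on $s$ or $R$. Projecting it onto $\cP$ gives a density and does not increase the error.

Call a closed set $\cF\subset\Sigma$ \textit{admissible} if one of the following holds.
\begin{itemize}
\item[(a)] All its elements are principal and nonresonant.
\item[(b)] All its elements vanish almost everywhere on the same nonempty open invariant set.
\end{itemize}
By Proposition~\ref{prop:unique}, (a) holds if each element satisfies (A) or (C). Finally, put
\begin{equation}\label{eq:rho}
\rho_n=\begin{cases}\displaystyle\Big(\frac{(2s+d)R^2}{d}\Big)^{\frac{d}{2s+d}}\Big(\frac{s\kappa\omega V}{(s+d)\,n}\Big)^{\frac{2s}{2s+d}},&\sigma=0,\\[12pt]\displaystyle R^2\Big(\frac{\sigma^2}{\log n}\Big)^s,&\sigma>0.\end{cases}
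\end{equation}

\begin{theorem}\label{th:risk}
Let $s,R,\Lambda>0$ and $\sigma\geq0$. For every admissible $\cF$,
\begin{equation}\label{eq:upper}
\sup_{p\in\cF}\E\|\tilde p_n-p\|^2\leq(1+o(1))\rho_n .
\end{equation}
For every $\eta>0$, with the infimum taken over all estimators,
\begin{equation}\label{eq:lower}
\inf_{\bar p_n}\ \sup_{p\in\Sigma,\ \|p-1\|_\infty\leq\eta}\E\|\bar p_n-p\|^2\geq(1-o(1))\rho_n .
\end{equation}
In particular, the minimax risk is $(1+o(1))\rho_n$, and $\tilde p_n$ attains it, on each of the following classes.
\begin{enumerate}
\item The whole Sobolev ball ($\kappa=1$), if $\Lambda\leq\pi$, or if $G$ is a torus and $\Lambda<4$.
\item The inverse invariant Sobolev ball ($\kappa=1/2$), for every $\Lambda$.
\item The part of the whole ball where $\Lambda\|p-\check p\|\leq a$ ($\kappa=1$), for every $\Lambda$ and $0<a<2\sqrt2\,\pi$.
\end{enumerate}
\end{theorem}

The three classes are admissible, and for small $\eta$ they contain the set in (\ref{eq:lower}). So it remains to prove (\ref{eq:upper}) and (\ref{eq:lower}), which we do in \ref{subsec:upper} and \ref{subsec:lower}. When $\sigma=0$, both proofs use Pinsker's calculation. Define $K=K_n$ and $x_i$ by
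$$
R^2=\frac{\kappa\omega V}{n}\,\frac{sd}{(s+d)(2s+d)}\,K^{s+d/2},\qquad x_i=(\nu_i/K)^{s/2}.
$$
Proposition~\ref{prop:kernel} gives $\sum_{\nu_i\leq K}x_i^j\sim\kappa\omega K^{d/2}d/(d+js)$ for $j=0,1,2$. Consequently
\begin{equation}\label{eq:pinsker}
\frac Vn\sum_ix_i(1-x_i)_+\sim R^2K^{-s},\qquad\frac Vn\sum_i(1-x_i)_+\sim\rho_n .
\end{equation}

\subsection{The upper bound}\label{subsec:upper}
The choice of logarithms only concerns the low frequencies. Proposition~\ref{prop:low} shows that they make a negligible contribution to the risk. In case (b) the exponential need not be locally invertible, and we use positivity instead.

\begin{proposition}\label{prop:low}
If $\cF$ is admissible, then $\sup_{p\in\cF}\E\|\Pi_{[0,L]}(\hat p_n-p)\|^2=o(\rho_n)$.
\end{proposition}
\begin{proof}
Since $\|\hat p_n\|\leq n$ for large $n$, the complement of $\Omega_n$ contributes $o(\rho_n)$ by (\ref{eq:good}). In view of (\ref{eq:fit}), consider deterministic $p_n\in\cF$ and $q_n\in\cP$ with
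$$
D(P_{(q_n,\Lambda,\sigma)},P_{(p_n,\Lambda,\sigma)})\leq2\epsilon_n,\qquad\|q_n\|\leq\|p_n\|+1/n,
$$
and put $f_n=q_n-p_n$. We must show that $\|\Pi_{[0,L]}f_n\|^2=o(\rho_n)$. As $\cF$ is compact, it is enough to do so along subsequences on which $p_n\to p\in\cF$. The limit $p$ is principal, so $q_n\to p$ in $L^2$ by Proposition~\ref{prop:compact}.

There is therefore a fixed $L_0$ such that $\Lambda|\phi_{p_n}(\delta)|$ and $\Lambda|\phi_{q_n}(\delta)|$ are at most $1/2$ whenever $\lambda_\delta>L_0$. By (\ref{eq:char}) and (\ref{eq:exp}),
\begin{equation}\label{eq:weak}
\sum_{\lambda_\delta>L_0}d_\delta(1+\lambda_\delta)^{-d}e^{-\sigma^2\lambda_\delta}|\phi_{f_n}(\delta)|^2\leq C\epsilon_n^2 .
\end{equation}
Thus $\|\Pi_{(L_0,L]}f_n\|^2\leq n^{-1+o(1)}=o(\rho_n)$. It remains to bound $g_n=\Pi_{[0,L_0]}f_n$. For each fixed $\delta$,
\begin{equation}\label{eq:fixed}
\big|\exp(\Lambda\phi_{q_n}(\delta))-\exp(\Lambda\phi_{p_n}(\delta))\big|=O(\epsilon_n).
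\end{equation}
In case (a), part 1 of Proposition~\ref{prop:matrix} gives $\|g_n\|=O(\epsilon_n)$, as required.

In case (b), let $O$ be the open invariant set. For every fixed smooth $\psi$,
\begin{equation}\label{eq:test}
\int(f_n-g_n)\psi\,d\mu=o(\sqrt{\rho_n}).
\end{equation}
Indeed, if $\sigma=0$, the integral is $O(\epsilon_n)$ by (\ref{eq:weak}) and the Cauchy--Schwarz inequality. If $\sigma>0$, its modulus is at most $n^{-1/2+o(1)}+C\|\Pi_{(L,\infty)}\psi\|$, which decreases faster than any power of $1/\log n$.

By averaging a bump function, choose a nonzero smooth invariant $\chi\geq0$ supported in $O$. The function $\log|\det(\cdot)|$ is smooth near $\exp(\Lambda\phi_p(\delta))$. So (\ref{eq:fixed}) gives $\re\tr\phi_{f_n}(\delta)=O(\epsilon_n)$, and (\ref{eq:central}) gives $\int g_n\chi\,d\mu=O(\epsilon_n)$. On $O$ we have $f_n=q_n\geq0$. With (\ref{eq:test}), this yields
$$
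\int|f_n|\chi\,d\mu=\int f_n\chi\,d\mu=o(\sqrt{\rho_n}).
$$
Applying (\ref{eq:test}) to $\psi\chi$, we deduce that $\int g_n\psi\chi\,d\mu=o(\sqrt{\rho_n})$ for every trigonometric polynomial $\psi$. By analyticity, $(g,\psi)\mapsto\int g\psi\chi\,d\mu$ is an inner product on the finite dimensional space $\Pi_{[0,L_0]}L^2(G,\R)$. Hence $\|g_n\|=o(\sqrt{\rho_n})$.
\end{proof}

For the high frequencies we need an oracle inequality for (\ref{eq:stein}). Such inequalities are well known~\cite{efro85,ct}. We prove a version that applies to unbounded densities.

\begin{proposition}\label{prop:stein}
Let $W_1,\ldots,W_n$ be \textit{i.i.d.} in a Euclidean space. Put $\theta=\E W_1$, $S=\E(W_1\otimes W_1)$ and $v=n^{-1}\tr S$. Suppose that
$$
\|\theta\|^2\leq b,\qquad\|W_1\|^2\leq bn,\qquad\tr S^2\leq b\tr S .
$$
For $0<\tau\leq1$, the rule (\ref{eq:stein}) satisfies, with an absolute constant $C$,
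$$
\E\|\hat ty-\theta\|^2\leq(1+C\tau)r+\frac{Cb}{n\tau^5},\qquad r=\min_{0\leq t\leq1}\big[(1-t)^2\|\theta\|^2+t^2v\big].
$$
\end{proposition}
\begin{proof}
We may assume $v>0$. Then $r=\|\theta\|^2v/(\|\theta\|^2+v)\geq\frac12\min(\|\theta\|^2,v)$. Put $\beta=b/n$ and $\xi=y-\theta$. We have $\E\hat v=v$ and $v-\beta\leq\E\|\xi\|^2\leq v$. The covariance of $W_1$ is at most $S$, so
\begin{gather*}
\Var\hat v\leq\frac{\E\|W_1\|^4}{n^3}\leq\beta v,\qquad\E\langle\theta,\xi\rangle^2\leq\frac{\|\theta\|^2\sqrt{\tr S^2}}n\leq\|\theta\|^2\sqrt{\beta v},\\
\Var\|\xi\|^2\leq\frac{\E\|W_1-\theta\|^4}{n^3}+\frac{2\tr S^2}{n^2}\leq6\beta v .
\end{gather*}
Let $Q=\|\xi\|^2-(1+\tau)\hat v$ and $\ell(t)=\|ty-\theta\|^2$. Then
$$
\ell(t)=\|\theta\|^2+\big[t^2\|y\|^2-2t\big(\|y\|^2-(1+\tau)\hat v\big)\big]+2t\big(Q+\langle\theta,\xi\rangle\big).
$$
Since $\hat t$ minimizes the square bracket on $[0,1]$,
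\begin{equation}\label{eq:basic}
\ell(\hat t)\leq\ell(t)+2(\hat t-t)\big(Q+\langle\theta,\xi\rangle\big)\qquad(0\leq t\leq1).
\end{equation}
We will use that $\E X_+\leq\Var X/(4a)$ whenever $\E X\leq-a<0$. This follows from $(x-a)_+\leq x^2/(4a)$.

Suppose $\|\theta\|^2\leq\tau^2v/4$, and take $t=0$. Then $Q+\langle\theta,\xi\rangle\leq Q+\tau(v+\|\xi\|^2)/4$. The right side has mean at most $-\tau v/2$ and variance at most $C\beta v$. So $\E\ell(\hat t)\leq\|\theta\|^2+C\beta/\tau$, and here $\|\theta\|^2\leq(1+\tau)r$.

Otherwise $v\leq8r/\tau^2$. Take $t=r/v$, for which $\E\ell(t)\leq r$. We have
$$
\E(\hat t-t)Q\leq\E Q_+-t\,\E Q\leq C\beta/\tau+\tau r .
$$
Also $(1-\hat t)\|y\|\leq\sqrt{2\hat v}$, so $(1-\hat t)\|\theta\|\leq\sqrt{2\hat v}+\|\xi\|$. It follows that $\E(1-\hat t)^2\|\theta\|^2\leq\min(\|\theta\|^2,6v)\leq12r$. As $\E\xi=0$, the Cauchy--Schwarz inequality gives
$$
\E(\hat t-t)\langle\theta,\xi\rangle=\E(\hat t-1)\langle\theta,\xi\rangle\leq\sqrt{12r}\,(\beta v)^{1/4}\leq C(\tau r)^{3/4}(\beta/\tau^5)^{1/4}.
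$$
This is at most $C(\tau r+\beta/\tau^5)$. We conclude by taking expectations in (\ref{eq:basic}).
\end{proof}

\begin{proof}[Proof of (\ref{eq:upper})]
All bounds below are uniform over $p\in\Sigma$. For large $n$ and $\lambda_\delta>L$, we have $\Lambda|\phi_p(\delta)|\leq\Lambda RL^{-s/2}\leq\tau/2$. By (\ref{eq:u}) and (\ref{eq:exp}),
\begin{equation}\label{eq:up}
|\phi_u(\delta)|\leq e^{\tau/2}|\phi_p(\delta)|\leq\tau/\Lambda,\qquad\Lambda\phi_p(\delta)=\Log\big(I+\Lambda\phi_u(\delta)\big).
\end{equation}
The projection $[\cdot]_\tau$ is $1$-Lipschitz and fixes $\Lambda\phi_u(\delta)$. So (\ref{eq:log}) gives
$$
\|\Pi_{(L,\infty)}(\tilde p_n-p)\|\leq(1-\tau)^{-1}\|\hat u-\Pi_{(L,\infty)}u\| .
$$
By Proposition~\ref{prop:low}, it suffices to show that $\E\|\hat u-\Pi_{(L,\infty)}u\|^2\leq(1+o(1))\rho_n$.

Let $\sigma>0$. The coefficients of $\hat u$ with $L<\lambda_\delta\leq L'$ are unbiased, and $\E|\phi_{\hat P_n}(\delta)-\phi_{P_\vartheta}(\delta)|^2\leq d_\delta/n$. The total variance is at most
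$$
c^2e^{\sigma^2L'}m_{[0,L']}/n\leq Ce^{-\sqrt{\log n}}(\log n)^{d/2}=o(\rho_n).
$$
By (\ref{eq:up}), the squared bias is at most $e^\tau R^2(L')^{-s}\sim\rho_n$.

Let $\sigma=0$. We check the hypotheses of Proposition~\ref{prop:stein} on a block $J$. The mean is $\theta=\Pi_Ju$, which has bounded norm, and $\|W_1\|^2\leq c^2m_J\leq Cn$. By Proposition~\ref{prop:kernel} and the bound $\|u\|\leq C$,
\begin{equation}\label{eq:trace}
\tr S=c\int u(x)k_J(x,x)\,d\mu(x)=(\kappa+o(1))Vm_J\qquad(m_J\to\infty).
\end{equation}
Using $2u(x)u(y)\leq u(x)^2+u(y)^2$, we also have
$$
\tr S^2=c^2\iint u(x)u(y)k_J(x,y)^2\,d\mu(x)\,d\mu(y)\leq c^2\|u\|^2m_J .
$$
So $\tr S^2\leq C\tr S$ when $m_J$ is large. When $m_J$ is bounded, the same follows from $\tr S^2\leq(\tr S)^2\leq c^2m_J\tr S$. Proposition~\ref{prop:stein} thus applies with the same $b$ on all blocks. There are $O(\tau^{-1}\log n)$ blocks, so the remainders add up to $o(\rho_n)$. The frequencies beyond the last block contribute $O(n^{-2s/d})=o(\rho_n)$.

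To bound $r$ on the block with right endpoint $l$, take $t=(1-(l/K)^{s/2})_+$. For $\lambda_\delta$ in this block,
$$
(1-t)^2\leq(1+\tau)^s(\lambda_\delta/K)^s,\qquad t\leq\big(1-(\lambda_\delta/K)^{s/2}\big)_+ .
$$
By (\ref{eq:trace}), $nv\leq(\kappa+\eta)Vm_J+C_\eta$ for every $\eta>0$. Sum over the blocks, use (\ref{eq:up}), (\ref{eq:weyl}) and Proposition~\ref{prop:kernel}, and let $\eta\downarrow0$. The sum of the quantities $r$ is then at most
$$
(1+o(1))\Big[R^2K^{-s}+\frac Vn\sum_i(1-x_i)_+^2\Big].
$$
Since $x(1-x)+(1-x)^2=1-x$, this is $(1+o(1))\rho_n$ by (\ref{eq:pinsker}).
\end{proof}

\subsection{The lower bound}\label{subsec:lower}
We perturb the uniform density by Gaussian sums. The next proposition keeps the perturbed functions positive for every $s>0$.

\begin{proposition}\label{prop:gauss}
Let $F=\sum_{\nu_i\leq2K}a_i\zeta_i\psi_i$, where the $\zeta_i$ are independent standard Gaussian variables and $a_i^2\leq CK^{-s-d/2}$. Then $\|F\|_\infty\to0$ in probability as $K\to\infty$.
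\end{proposition}
\begin{proof}
By Proposition~\ref{prop:kernel} and (\ref{eq:weyl}), $(1-\Delta)^{s/4}F(x)$ is a centred Gaussian variable of variance at most $CK^{-s/2}$ for each $x$. So $\E\|(1-\Delta)^{s/4}F\|_r^r\to0$ for every finite $r$. The Sobolev embedding theorem gives $\|F\|_\infty\leq C\|(1-\Delta)^{s/4}F\|_r$ when $r>\max(1,2d/s)$.
\end{proof}

\begin{proof}[Proof of (\ref{eq:lower})]
The set of densities in (\ref{eq:lower}) shrinks with $\eta$. It is therefore enough to take $0<\eta<1$ and to prove the bound up to a factor that tends to $1$ as $\eta\downarrow0$.

\textit{The case $\sigma>0$.} Put $K=\sigma^{-2}\log n$ and $J=(K,(1+\eta)K]$, so that $\rho_n=R^2K^{-s}$. The number $m$ of indices with $\nu_i\in J$ is of order $K^{d/2}$. Apply Proposition~\ref{prop:gauss} with $a_i^2=K^{-s}/m$ for these indices and $a_i=0$ for the others. Then $K^s\|F\|^2\to1$ in probability. Rescaling a realization, we find for large $n$ a function $f\in\Pi_J\cH$ with
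$$
\|f\|^2=(1+\eta)^{-s}\rho_n,\qquad\|f\|_\infty\leq\eta .
$$
Both densities $1\pm f$ belong to $\Sigma$. Under each of them, $Z$ has a density bounded below by $(1-\eta)(1-e^{-\Lambda})$. By (\ref{eq:char}) and (\ref{eq:exp}), the $L^2$ distance between these two densities is at most $2\Lambda e^{-\sigma^2K/2}\|f\|=2\Lambda n^{-1/2}\|f\|$. Their $\chi^2$ divergence is thus $o(1/n)$, and the total variation distance between the two laws of the sample tends to $0$. For any estimator,
$$
\|\bar p_n-1-f\|^2+\|\bar p_n-1+f\|^2\geq2\|f\|^2 .
$$
Integrating against the minimum of the two laws shows that one of the two risks is at least $(1-o(1))\|f\|^2$.

\textit{The case $\sigma=0$.} Take $K$ and $x_i$ as in (\ref{eq:pinsker}). In what follows, $i$ runs over the indices with $\eta K<\nu_i<K$. Put
$$
f_\theta=\sum_i\theta_i\psi_i,\qquad\mathcal N(\theta)=\max\Big(\frac{\|f_\theta\|_{(s)}}R,\frac{\|f_\theta\|_\infty}\eta\Big),\qquad a_i^2=(1-\eta)\frac Vn\,\frac{1-x_i}{x_i}.
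$$
If $\mathcal N(\theta)\leq1$, then $p_\theta=1+f_\theta$ belongs to the set in (\ref{eq:lower}).

Let $w_0$ be the density of independent centred Gaussian variables $\theta_i$ with variances $a_i^2$. These variances are at most $CK^{-s-d/2}$. Under $w_0$, the variable $\|f_\theta\|_{(s)}^2$ has mean at most $(1-\eta+o(1))R^2$ by (\ref{eq:pinsker}), and variance $O(K^{-d/2})$. With Proposition~\ref{prop:gauss}, this shows that $\mathcal N(\theta)\leq1-\eta/4$ with probability tending to $1$.

Let $\gamma=\min(1,4(1-\mathcal N)_+/\eta)$, and take the prior density $w=\gamma^2w_0/\int\gamma^2w_0$. The denominator tends to $1$. Since $\|\psi_i\|_{(s)}\leq K^{s/2}$ and $\|\psi_i\|_\infty\leq CK^{d/4}$,
$$
a_i|\partial_i\gamma|\leq C(K^{-d/4}+K^{-s/2})\to0 .
$$
As $4\int(\partial_i\sqrt{w_0})^2=a_i^{-2}$, the triangle inequality gives $4\int(\partial_i\sqrt w)^2\leq(1+o(1))a_i^{-2}$, uniformly in $i$.

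We next bound the Fisher information on $\{\mathcal N\leq1\}$. Since $\int f_\theta\,d\mu=0$, we have $p_\theta^{*k}=1+f_\theta^{*k}\geq1-\eta$. By Young's inequality, $\|\partial_ip_\theta^{*k}\|\leq k\eta^{k-1}$. The function $u_\theta$ associated with $p_\theta$ therefore satisfies $u_\theta\geq(1-\eta)V/c$ and $\|\partial_iu_\theta\|\leq e^{\Lambda\eta}$. The atom at the identity does not depend on $\theta$. So the information of one observation for $\theta_i$ is
$$
\frac1c\int\frac{(\partial_iu_\theta)^2}{u_\theta}\,d\mu\leq\mathcal I:=\frac{e^{2\Lambda\eta}}{(1-\eta)V}.
$$

The likelihood is smooth and positive, and $\sqrt w$ is Lipschitz with compact support. In this situation the van Trees inequality~\cite{gl} states that every estimator of $\theta_i$ has Bayes quadratic risk at least $(n\mathcal I+4\int(\partial_i\sqrt w)^2)^{-1}$. Apply it to $\int\bar p_n\psi_i\,d\mu$ and sum over $i$. By Bessel's inequality, the Bayes risk of $\bar p_n$ is at least
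$$
(1-o(1))\sum_i\frac1{n\mathcal I+a_i^{-2}}\geq(1-o(1))(1-\eta)e^{-2\Lambda\eta}\,\frac Vn\sum_i(1-x_i).
$$
For large $n$, the indices with $\nu_i\leq\eta K$ account for at most $C\eta^{d/2}\rho_n$ in the second sum of (\ref{eq:pinsker}), with $C$ independent of $\eta$. This proves (\ref{eq:lower}) and completes the proof of Theorem~\ref{th:risk}.
\end{proof}

\section{The rotation group and multiple scattering}\label{sec:so3}
In the scattering model of~\cite{said}, $G=SO(3)$, the density $p$ is the phase function of a layer, and $\Lambda$ is the thickness of the layer in mean free paths. Inverse invariance is obtained there from isotropy of the medium. We describe what can be done without isotropy, provided the whole rotation $Z$ is observed, and not only the outgoing direction.

Two rotations are conjugate exactly when they have the same angle, and each is conjugate to its inverse. The invariant sets are thus those defined by the angle. By Theorem~\ref{th:cons}, the law of the angle of $X_1$ can be estimated in total variation for every $p\in\cP$ and every thickness. If this angle avoids a subinterval of $(0,\pi)$, as it does when a single scattering produces only small rotations, then $p$ itself can be estimated at every thickness.

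With no assumption on $p\in\cP$, the largest thickness allowed is exactly $\pi$ mean free paths. The simulations of~\cite{said} have $\Lambda=3$, so they lie in the range where no symmetry is needed. With the usual normalization, $d_\delta=2\delta+1$ and $\lambda_\delta=\delta(\delta+1)$ for $\delta=0,1,\ldots$, so (\ref{eq:rho}) applies with $d=3$ and $\omega=4/3$.

As $SO(3)$ is semisimple, Proposition~\ref{prop:sharp} does not decide whether $4$ is the best constant in (C) for this group. The following example shows that the best constant is at most $6$. Let $E$ be the generator of rotations about the third axis, with $E_{21}=-E_{12}=1$, and put $h(g)=3(g_{21}-g_{12})$. The only nonzero coefficient of $h$ is $E$, in the defining representation. In $ZYZ$ Euler angles, $h=3(1+\cos\theta)\sin(\varphi+\psi)$, so $\|h\|_1=6/\pi$. For $\Lambda>6$ and small $\varepsilon>0$, the functions
$$
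p_\pm=1+\Lambda^{-1}\big(\pi|h|-6+(\varepsilon\pm\pi)h\big)
$$
are positive densities. The function $|h|$ is preserved by inversion and by conjugation with $e^{tE}$. In the defining representation we therefore have $\Lambda\phi_{p_\pm}=A+(\varepsilon\pm\pi)E$, with $A$ symmetric and commuting with $E$. All other coefficients of $p_+$ and $p_-$ are equal and Hermitian. Both densities are thus nonresonant, and they give the same law because $e^{2\pi E}=I$.

\section{Conclusion}
Decompounding on a compact connected Lie group is possible without symmetry exactly up to $\lambda T=\pi$ on a nonabelian group, and exactly below $\lambda T=4$ on a torus. For larger intensities, a bound on the asymmetry or a gap in the jump sizes is enough. Selecting a density of least norm handles all these cases at once. After a correction of the high frequencies, it attains the exact minimax risk on the classes listed in Theorem~\ref{th:risk}.

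Some questions are left open. We have not found the best constant in (C) for semisimple groups; on $SO(3)$ it lies between $4$ and $6$. For classes with a gap, we have proved only the upper bound on the risk. Finally, the minimum norm estimate is defined by a nonconvex optimization problem, and we make no claim about the cost of computing it.

\end{document}
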